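# The sample complexity of worst-case identification of rational linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the identification, in the $\ell_1$ norm, of a stable linear system of order $d$ with unknown poles, when the measurement noise is arbitrary but of magnitude at most $\delta$. We ask how long an experiment must be to confine the system to a set of diameter $2K\delta$, where $K>1$. We prove that the minimal length is $(1-K^{-2})^{-d+o(d)}$, with or without feedback, when the bound $T$ on the time constants tends to infinity at any rate $o(d/\ln^4 d)$. The same length suffices for every fixed $T$. The main tool is a sharp information inequality which holds for all finitely supported distributions on $\mathbb R^N$, with the Gaussian value as its bound.

**Keywords:** Worst-case identification; sample complexity; rational systems; mutual information.

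## 1. Introduction

Robust control design requires a model together with a guaranteed bound on its error. Worst-case identification provides such a bound by assuming only that the noise is bounded and retaining every plant that could have produced the data. For the $\ell_1$ norm, the accuracy attainable with unlimited data was studied in [11,15]. Poolla and Tikku [13] and Dahleh, Theodosopoulos and Tsitsiklis [5] showed that exponentially long experiments are needed to approach it. For finite impulse response (FIR) systems of length $N$, the exponent was found in [5]. Accuracy within a factor $K$ of the optimum takes $e^{N(f(1/K)+o(1))}$ samples, where $f$ is given by the binary entropy function.

Most plants of interest are described by rational transfer functions with unknown poles. Harrison, Partington and Ward [9] proved that the complexity is then exponential in the order $d$, for poles in a fixed region. To our knowledge, the exponent has not been determined. Truncation to an FIR model does not give it, because a system with time constants up to $T$ can have a response lasting on the order of $dT$ steps. General results on polytope approximation do not give it either. Even for known poles, the bound of Barvinok [2] has an exponent of order $dK^{-2}\ln K$ for large $K$.

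In this paper, we show that $(1-K^{-2})^{-d+o(d)}$ samples suffice for every fixed stability margin, and even for margins almost as small as $1/d$. As the margin tends to zero, this number is also necessary, even if the input is chosen by feedback. Thus the binary rate-distortion function of [5] is replaced by the Gaussian one. For a fixed margin, the exponent lies in a narrow interval. For example, when $K=2$, the complexity is between $1.299^d$ and $1.334^d$ for all large $d$, whatever the margin.

The upper bound rests on an inequality (Theorem 2.3) that may be of independent interest. Its proof uses the random linear tilts of Eldan's stochastic localization [7], whose information-theoretic use was developed in [6,8]. The closest result that we know is the Gaussian extremal inequality of Zou, Chen, Özgür and Wang [18]. It concerns information-constrained transport [1] between two copies of a distribution. Our norms are not Euclidean, so we need an identity for the conditional mean in place of a bound on a transport cost. We also use the random construction of inputs from [5], and a time-frequency dimension count in the spirit of [10]. Other finite-sample work treats stochastic noise [16], or bounded noise with the error measured on the system parameters [14].

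## 2. Problem definition

Let $\mathcal M_{d,T}$ be the set of impulse responses $h_t=cA^tb$, $t\ge0$, where $A$ is a real $d\times d$ matrix of spectral radius at most $e^{-1/T}$, and $b,c$ are real vectors. As in [5], no bound is placed on the gain.

An *input of length $n$* is a sequence with $|u_k|\le1$ that vanishes outside $1\le k\le n$. An *experiment of length $n$* generates such an input, with $u_k$ allowed to depend on the past outputs $y_1,\dots,y_{k-1}$. It is *open-loop* if the input is fixed in advance. All outputs $y_k$, $k\ge1$, are recorded, and the uncertainty set is

$$S(y)=\{h\in\mathcal M_{d,T}\mid \|y-u*h\|_\infty\le\delta\}.$$

The experiment is *$K$-accurate* if $S(y)$ has $\ell_1$ diameter at most $2K\delta$ for every $y$. Let $n^{\rm fb}(d,T,K)$ be the least length of a $K$-accurate experiment, and let $n^*(d,T,K)\ge n^{\rm fb}(d,T,K)$ be the least length of an open-loop one.

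Write $\hat v(z)=\sum_t v_tz^t$. A *pole list* is a list $\Lambda=(\lambda_1,\dots,\lambda_D)$ of points of the open unit disc, closed under conjugation with multiplicities. Let $V(\Lambda)$ be the $D$-dimensional space of real sequences $(v_t)_{t\ge0}$ with

$$\hat v(z)=\frac{q(z)}{\prod_j(1-\lambda_jz)},\qquad \deg q<D .$$

An input is *$K$-norming* on a space $V$ if

$$\|v\|_1\le K\|u*v\|_\infty\quad\text{for all }v\in V. \tag{2.1}$$

The difference $v$ of two elements of $S(y)$ satisfies $\|u*v\|_\infty\le2\delta$. It belongs to some $V(\Lambda)$ with $D=2d$ and $|\lambda_j|\le e^{-1/T}$. Hence an input that is $K$-norming on all of these spaces is $K$-accurate.

Logarithms are natural. For $0\le\alpha<1$, define

$$f(\alpha)=\tfrac{1+\alpha}2\ln(1+\alpha)+\tfrac{1-\alpha}2\ln(1-\alpha),\qquad g(\alpha)=-\tfrac12\ln(1-\alpha^2).$$

In this notation, [5, Theorem 2.2] states that the shortest input that is $K$-norming on the sequences supported in $\{0,\dots,N-1\}$ has length $e^{N(f(1/K)+o(1))}$. Our first result shows that a rational system of order $d$ is at least as hard to identify as an FIR system of length $2d$.

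**Theorem 2.1.** *Fix $K>1$.*

(a) *Let $\Lambda$ be a pole list consisting of at most $d$ distinct points of modulus less than $e^{-1/T}$, each listed twice. If there is a $K$-accurate experiment of length $n$, then some input of length $n$ is $K$-norming on $V(\Lambda)$.*

(b) *For any $T=T(d)>0$, we have $\liminf_{d\to\infty}(1/d)\ln n^{\rm fb}(d,T,K)\ge2f(1/K)$.*

**Proof.** (a) Each $v\in V(\Lambda)$ has a unique expansion $v_t=\sum_j(a_j\lambda_j^t+b_jt\lambda_j^{t-1})$ over the distinct points of $\Lambda$. Put

$$h^{R,v}_t=\sum_j(R+a_j)(\lambda_j+b_j/R)^t .$$

For large $R$, this sequence belongs to $\mathcal M_{d,T}$. Moreover, $h^{R,v}-h^{R,0}\to v$ in $\ell_1$ as $R\to\infty$.

Run the experiment on $h^{R,0}$ without noise, and let $u^R$ be the resulting input. Along some sequence $R\to\infty$, these inputs converge to an input $u$. If $u$ violates (2.1), then some $v$ has $\|u*v\|_\infty<\delta$ and $\|v\|_1>K\delta$. For large $R$ in the sequence, both $h^{R,v}$ and $h^{R,-v}$ are then consistent with the data, and their distance exceeds $2K\delta$. This is a contradiction.

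(b) Apply (a) to $d$ distinct real points, let these points tend to zero, and take a limit point of the resulting inputs. Any $v$ supported in $\{0,\dots,2d-1\}$ is the $\ell_1$ limit of the sequences with generating functions $\hat v(z)/\prod_j(1-\lambda_jz)$. The limiting input therefore satisfies (2.1) for all such $v$, and the result of [5] applies. □

Theorem 2.1 does not tell us whether slow poles make the exponent much larger. The main theorem shows that they increase it only to a finite limit, which it identifies.

**Theorem 2.2.** *Fix $K>1$ and let $T=T(d)>0$.*

(a) *For every $\gamma<2g(1/K)$, there is a $T_0$ such that, if $T\ge T_0$ for all large $d$, then*
$$\liminf_{d\to\infty}\frac1d\ln n^{\rm fb}(d,T,K)\ge\gamma .$$

(b) *If $T=o(d/\ln^4d)$, then*
$$\limsup_{d\to\infty}\frac1d\ln n^*(d,T,K)\le2g(1/K).$$

*In particular, if $T\to\infty$ and $T=o(d/\ln^4d)$, then*

$$\lim_{d\to\infty}\frac1d\ln n^*(d,T,K)=\lim_{d\to\infty}\frac1d\ln n^{\rm fb}(d,T,K)=\ln\frac{K^2}{K^2-1}. \tag{2.2}$$

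Both $2f(1/K)$ and $2g(1/K)$ equal $K^{-2}+O(K^{-4})$, so the two theorems also give nearly matching bounds for every fixed $T$.

We first develop the probabilistic tools. We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

**Theorem 2.3.** *Let $X$ be a random vector taking finitely many values in $\mathbb R^N$, and let $0\le\alpha<1$. Then $X$ can be coupled with a random vector $X'$ of the same distribution so that*

$$E[X'\mid X]=\alpha X+(1-\alpha)E[X],\qquad I(X;X')\le Ng(\alpha). \tag{2.3}$$

The bound is the mutual information of two standard Gaussian vectors that are jointly Gaussian with cross-covariance $\alpha$ times the identity.

**Proof.** Fix a finite set $\mathcal X\subset\mathbb R^N$. For a distribution $p$ on $\mathcal X$, let $\Pi(p,\alpha)$ be the set of joint laws that have both marginals equal to $p$ and satisfy the identity in (2.3). This set is compact. It contains

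$$\pi^0_{p,\alpha}(x,x')=\alpha p(x)1_{\{x=x'\}}+(1-\alpha)p(x)p(x').$$

Let $J(p,\alpha)$ be the minimum of the mutual information over $\Pi(p,\alpha)$.

We claim that $J$ is upper semicontinuous. Let $(p_k,\alpha_k)\to(p,\alpha)$, $\pi\in\Pi(p,\alpha)$ and $0<s<1$. The matrix $\pi-\pi^0_{p,\alpha}$ has zero marginals, and each of its rows has zero first moment. For large $k$, we have $\pi^0_{p_k,\alpha_k}\ge s\pi^0_{p,\alpha}$ entrywise, and so

$$\pi^0_{p_k,\alpha_k}+s(\pi-\pi^0_{p,\alpha})\in\Pi(p_k,\alpha_k).$$

Mutual information is continuous on a finite alphabet. Letting $k\to\infty$ and then $s\to1$ proves the claim.

Suppose that the theorem fails. Then, for some $\varepsilon>0$, the function

$$F(p,\alpha)=J(p,\alpha)-Ng(\alpha)-\varepsilon\alpha$$

takes a positive value. Since $J\le\ln|\mathcal X|$, it tends uniformly to $-\infty$ as $\alpha\to1$. It therefore attains a positive maximum at some $(p,\alpha)$. Here $\alpha>0$ and $p$ is not a point mass, since otherwise $J=0$.

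Let $r\le N$ be the dimension of the affine hull of the support of $p$. The identity in (2.3) is affinely invariant. We may thus choose coordinates on this hull in which $p$ has mean zero and identity covariance.

Let $\xi$ be uniform on $\{-1,1\}^r$. For small $\eta>0$, define

$$p_\xi(x)=p(x)(1+\eta\,\xi\cdot x),\qquad 1-\alpha=(1-\alpha')(1-\eta^2).$$

Then $0<\alpha'<\alpha$, and $p_\xi$ is a distribution with mean $\eta\xi$. Given $\xi$, draw $(X,X')$ from a minimizer for $J(p_\xi,\alpha')$. Unconditionally, both vectors have law $p$. Also $E[\xi\mid X]=\eta X$, so

$$E[X'\mid X]=\alpha'X+(1-\alpha')\eta^2X=\alpha X .$$

Hence $J(p,\alpha)\le I(X;X')$. The chain rule gives

$$I(X;X')=I(X;X'\mid\xi)+I(\xi;X)+I(\xi;X')-I(\xi;X,X'). \tag{2.4}$$

The first term on the right is $E[J(p_\xi,\alpha')]$. Expanding $(1+z)\ln(1+z)$ shows that each of the next two terms equals $r\eta^2/2+O(\eta^3)$.

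For the last term, put $\Phi=\eta\,\xi\cdot(X+X')/(1+\alpha)$. Let $E_0$ denote expectation when $\xi$ is made independent of the pair $(X,X')$. Since $E[\xi\cdot X]=E[\xi\cdot X']=r\eta$ and $E|X+X'|^2=2r(1+\alpha)$, we have

$$E[\Phi]=\frac{2r\eta^2}{1+\alpha},\qquad \ln E_0[e^\Phi]=\frac{r\eta^2}{1+\alpha}+O(\eta^3).$$

The variational inequality for relative entropy gives

$$I(\xi;X,X')\ge E[\Phi]-\ln E_0[e^\Phi]=\frac{r\eta^2}{1+\alpha}+O(\eta^3).$$

Substituting in (2.4), we obtain

$$J(p,\alpha)\le E[J(p_\xi,\alpha')]+\frac{N\alpha}{1+\alpha}\eta^2+O(\eta^3).$$

On the other hand, $\alpha-\alpha'=(1-\alpha)\eta^2+O(\eta^4)$, and hence $g(\alpha)-g(\alpha')=\alpha\eta^2/(1+\alpha)+O(\eta^4)$. It follows that

$$F(p,\alpha)\le E[F(p_\xi,\alpha')]-\varepsilon(1-\alpha)\eta^2+O(\eta^3).$$

For small $\eta$, this contradicts maximality. □

Theorem 2.3 does not refer to any norm. It therefore applies to an $\ell_1$ sum of arbitrary normed spaces, provided that each of them is small compared with the sum.

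**Lemma 2.1.** *For $0<\alpha<\beta<1$, there is a $c>0$ with the following property. Let $Y=\bigoplus_bY_b$ be a direct sum of real normed spaces, with norm $\|v\|=\sum_b\|v_b\|$. Suppose that $\dim Y\le N$ and $\dim Y_b\le cN$ for all $b$. Then there is a set $\mathcal W$ of at most $e^{Ng(\beta)}$ linear functionals, of norm at most $1$, such that*

$$\max_{w\in\mathcal W}\langle w,v\rangle\ge\alpha\|v\|\quad\text{for all }v\in Y .$$

**Proof.** We may assume that $N_b=\dim Y_b\ge1$. Then $N\ge1/c$, so $N$ is large when $c$ is small. Choose $\gamma\in(\alpha,\beta)$ and $\varepsilon>0$ with $\gamma-3\varepsilon\ge\alpha$ and $g(\gamma)+4\varepsilon\le g(\beta)$.

Let $\mathcal X_b$ be a symmetric $\varepsilon$-net of the dual unit ball of $Y_b$, with at most $2(3/\varepsilon)^{N_b}$ points. Consider the channels $Q$ from $\mathcal X_b$ to itself for which each output law $Q_x$ has mean $\gamma x$. They form a compact convex set. It is nonempty, because $x$ can be sent to $\pm x$ with probabilities $(1\pm\gamma)/2$.

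The mutual information $I(p,Q)$ is concave in the input law $p$ and convex in $Q$. The function $\min_QI(p,Q)$ is concave and invariant under reflection of $p$, so it is maximized at a symmetric $p$. Such a $p$ has mean zero, and Theorem 2.3 bounds the maximum by $N_bg(\gamma)$. By the minimax theorem, one of these channels has capacity at most $N_bg(\gamma)$.

A capacity-achieving output law $\mu_b^0$ has the property that $\mathrm{KL}(Q_x\|\mu_b^0)$ is at most the capacity, for every $x$ [4]. Mix $\mu_b^0$ with the uniform law, with weights $e^{-\varepsilon}$ and $1-e^{-\varepsilon}$. The resulting law $\mu_b$ satisfies

$$\mathrm{KL}(Q_x\|\mu_b)\le N_b(g(\gamma)+\varepsilon),\qquad \min\mu_b\ge e^{-C_\varepsilon N_b}.$$

Under $Q_x$, the random variable $\iota_b=\ln(Q_x/\mu_b)$ obeys $\iota_b\le C_\varepsilon N_b$ and $E[e^{-\iota_b}]\le1$. Therefore $E[\iota_b^2]\le(C_\varepsilon^2+1)N_b^2$.

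Fix $v\in Y$ with $\|v\|=1$. Choose $x_b\in\mathcal X_b$ with $\langle x_b,v_b\rangle\ge(1-\varepsilon)\|v_b\|$, and put $\mathbf Q=\prod_bQ_{x_b}$ and $\mu=\prod_b\mu_b$. Under $\mathbf Q$, the variable $\langle w,v\rangle$ is at most $1$ and has mean at least $\gamma-\varepsilon$. Thus

$$\mathbf Q\big(\langle w,v\rangle\ge\gamma-2\varepsilon\big)\ge\varepsilon .$$

Since $\sum_bN_b^2\le cN^2$, Chebyshev's inequality gives, for small $c$,

$$\mathbf Q\Big(\sum_b\iota_b>N(g(\gamma)+2\varepsilon)\Big)\le\varepsilon/2 .$$

A change of measure now yields

$$\mu\big(\langle w,v\rangle\ge\gamma-2\varepsilon\big)\ge\tfrac\varepsilon2e^{-N(g(\gamma)+2\varepsilon)}. \tag{2.5}$$

The law $\mu$ does not depend on $v$. Draw $\lceil e^{N(g(\gamma)+3\varepsilon)}\rceil\le e^{Ng(\beta)}$ independent functionals from it. Take an $\varepsilon$-net of the unit sphere of $Y$ with at most $(3/\varepsilon)^N$ points. By (2.5), the probability that some point of the net receives no value of at least $\gamma-2\varepsilon$ is at most

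$$(3/\varepsilon)^N\exp(-\tfrac\varepsilon2e^{\varepsilon N})<1 .$$

For a successful draw, every unit vector receives a value of at least $\gamma-3\varepsilon\ge\alpha$. □

The geometry of $V(\Lambda)$ is governed by the even function

$$\psi(\theta)=\sum_{j=1}^D\frac{1-|\lambda_j|^2}{|1-\lambda_je^{i\theta}|^2}.$$

This is the group delay of the all-pass system with the given poles. It measures how long a response can persist at frequency $\theta$. The next lemma collects classical facts in the form that we need; part (b) is an estimate of Bernstein–Walsh type [17].

**Lemma 2.2.** *Suppose that $T\ge1$ and $|\lambda_j|\le e^{-1/T}$ for all $j$, and let $v\in V(\Lambda)$.*

(a) *We have $\psi\le4DT$ and $\psi(\theta+\phi)\le(1+2T|\phi|)^2\psi(\theta)$.*

(b) *There is an absolute constant $C_1$ such that, for $0\le s\le1/(8T)$,*
$$|\hat v(e^{s+i\theta})|\le\|v\|_1\exp\big((1+C_1sT)s\psi(\theta)\big).$$

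(c) *If $0<\varepsilon\le1$ and $L\ge(1+\varepsilon)\max\psi$, then*
$$\sum_{t\ge L}|v_t|\le C_\varepsilon Te^{-c_\varepsilon L/T}\|v\|_1,$$
*where the positive constants depend only on $\varepsilon$.*

(d) *For any $\ell_2$-orthonormal basis $(b^k)$ of $V(\Lambda)$, we have $\sum_k|\hat b^k(e^{i\theta})|^2=\psi(\theta)$.*

**Proof.** Part (a) follows from $|1-\lambda_je^{i\theta}|\ge1-|\lambda_j|\ge1/(2T)$ and the triangle inequality.

Let $B_j(z)=(z-\bar\lambda_j)/(1-\lambda_jz)$ and $B=\prod_jB_j$. The function $\hat v/B$ is analytic on $|z|\ge1$, including infinity. It is bounded by $\|v\|_1$ on the unit circle, and hence outside it. Moreover,

$$|B_j(z)|^2=1+\frac{(|z|^2-1)(1-|\lambda_j|^2)}{|1-\lambda_jz|^2}.$$

For $z=e^{s+i\theta}$, we have $|1-\lambda_jz|\ge(1-4sT)|1-\lambda_je^{i\theta}|$. Thus $\ln|B(z)|\le\frac12(e^{2s}-1)(1-4sT)^{-2}\psi(\theta)$, which proves (b).

For (c), take $sT=\min\{1/8,\varepsilon/(2C_1)\}$. Cauchy's estimate and (b) give $|v_t|\le\|v\|_1e^{-st+(1-\varepsilon/4)sL}$, and we sum over $t\ge L$.

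The sum in (d) is the same for all orthonormal bases of the complexification of $V(\Lambda)$. It equals $\psi$ for the Takenaka–Malmquist basis [12], whose generating functions are $(1-|\lambda_k|^2)^{1/2}(1-\lambda_kz)^{-1}\prod_{j<k}B_j(z)$. □

We now turn to part (a) of Theorem 2.2. We will place the poles in many narrow frequency bands, so that a typical response has approximately Gaussian values on each short time interval.

Given disjoint arcs $\Omega_1,\dots,\Omega_r\subset(0,\pi)$, put $\Omega=\bigcup_j(\Omega_j\cup-\Omega_j)$ and $\nu=|\Omega|/2\pi$. For real $v\in\ell_2(\mathbb Z)$, define

$$v^j_t=\frac1{2\pi}\int_{\Omega_j}\hat v(e^{i\theta})e^{-it\theta}\,d\theta,\qquad v^\Omega=2\,\mathrm{Re}\sum_jv^j,\qquad \mathcal N_L(v)=\sum_{|t|<L}\max_j|v_t^j|.$$

Then $2\sum_j\|v^j\|_2^2=\|v^\Omega\|_2^2\le\|v\|_2^2$. The functionals $v\mapsto v^j_t$ and $v\mapsto v_t^\Omega$ are represented by sequences of squared $\ell_2$ norm $\nu/(2r)$ and $\nu$, respectively.

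**Lemma 2.3.** *There is an absolute constant $C_0$ with the following property. For every $r$ and $\varepsilon>0$, the arcs can be chosen so that, for all large $L$ and all real $v\in\ell_2(\mathbb Z)$,*

$$\sum_{0\le t<L}|v_t^\Omega|\le\big(\sqrt{2/\pi}+3\varepsilon\big)\sqrt L\,\|v\|_2+C_0\,\mathcal N_L(v).$$

**Proof.** Let $\zeta_j$ be independent centered variables with total variance $\sigma^2>0$. The $L_1$ central limit theorem [3, Chapter 3] shows that $E|\sum\zeta_j|$ differs from $\sqrt{2/\pi}\,\sigma$ by at most an absolute constant times $\sum E|\zeta_j|^3/\sigma^2$. For $a\in\mathbb C^r$, write $|a|^2=2\sum|a_j|^2$. With independent uniform phases $\phi_j$, we obtain

$$E\Big|2\,\mathrm{Re}\sum_ja_je^{i\phi_j}\Big|\le\sqrt{2/\pi}\,|a|+C_0\max_j|a_j|.$$

Choose $\omega_1,\dots,\omega_r\in(0,\pi)$ so that $2\pi,\omega_1,\dots,\omega_r$ are rationally independent. By Weyl's equidistribution theorem and compactness of the sphere $|a|=1$, there is an $m$ such that, for all $a$,

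$$\frac1m\sum_{s=0}^{m-1}\Big|2\,\mathrm{Re}\sum_ja_je^{-is\omega_j}\Big|\le\big(\sqrt{2/\pi}+\varepsilon\big)|a|+C_0\max_j|a_j|. \tag{2.6}$$

Take disjoint arcs centered at the $\omega_j$, of half-width at most $\varepsilon/m$. For $0\le s<m$, Parseval's identity shows that the sequence

$$t\mapsto v^\Omega_{t+s}-2\,\mathrm{Re}\sum_jv_t^je^{-is\omega_j}$$

has $\ell_2$ norm at most $\varepsilon\|v\|_2$. Apply (2.6) with $a_j=v^j_t$, and sum over $-m<t<L$. The Cauchy–Schwarz inequality gives, for $L\ge m$,

$$\sum_{0\le t<L}|v_t^\Omega|\le\big(\sqrt{2/\pi}+2\varepsilon\big)\sqrt{L+m}\,\|v\|_2+C_0\,\mathcal N_L(v).$$

This implies the result for large $L$. □

**Proof of Theorem 2.2(a).** Fix $0<\beta<1/K$ and a small $\varepsilon>0$. In this proof, $C$ denotes absolute constants. Let $r=\lceil\varepsilon^{-4}\rceil$, and take $\Omega$ from Lemma 2.3.

For $0<\rho<1$, choose $2\lfloor d/2\rfloor$ distinct points of modulus $\rho$, closed under conjugation, whose arguments become equidistributed in $\Omega$ as $d\to\infty$. Let $\Lambda$ list each of them twice, so that $D=4\lfloor d/2\rfloor$. Then $\psi/D$ converges uniformly to the Poisson integral of $1_\Omega/\nu$ at radius $\rho$. We can therefore fix $\rho$ so close to $1$ that, for all large $d$,

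$$\max\psi\le(1+\varepsilon)D/\nu,\qquad \frac1{2\pi}\int_{\Omega^c}\psi\le\varepsilon^3\nu D .$$

By Lemma 2.2(d), the quadratic form $\|v-v^\Omega\|_2^2$ has trace at most $\varepsilon^3\nu D$ on $V(\Lambda)$. Let $W$ be the span of its eigenvectors with eigenvalue at most $\varepsilon^2\nu$. Put $N=\dim W$ and $L=\lceil(1+\varepsilon)^2D/\nu\rceil$. Using Lemma 2.2(c), we have, uniformly for $v\in W$,

$$N\ge(1-\varepsilon)D,\qquad \|v-v^\Omega\|_2\le2\varepsilon\sqrt\nu\,\|v\|_2,\qquad \sum_{t\ge L}|v_t|\le e^{-cd}\|v\|_1, \tag{2.7}$$

where $c>0$ is independent of $d$.

Let $\Gamma=\sqrt{2N/(\pi\nu)}$. Since $L\le(1+C\varepsilon)N/\nu$, Lemma 2.3 and (2.7) imply

$$\|v\|_1\le(1+C\varepsilon)\Gamma\|v\|_2+2C_0\,\mathcal N_L(v),\qquad v\in W. \tag{2.8}$$

We next show that (2.8) is nearly an equality for a standard Gaussian vector $v$ in $W$. By (2.7), the variances of its coordinates are at most $(1+2\varepsilon)^2\nu$. They sum to $N$, so

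$$E\|v\|_1=\sqrt{2/\pi}\sum_t\sqrt{\mathrm{Var}\,v_t}\ge\frac{\Gamma\sqrt N}{1+2\varepsilon}.$$

On $W$, we have $\|\cdot\|_1\le2\sqrt L\|\cdot\|_2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|v\|_1\le4L=o(\Gamma^2N)$. Also, $\|v\|_2/\sqrt N\to1$ in probability. Finally,

$$E\max_j|v_t^j|\le\Big(\sum_jE|v_t^j|^4\Big)^{1/4}\le(3r)^{1/4}\sqrt{\frac\nu{2r}}\le\varepsilon\sqrt\nu,$$

and hence $E[\mathcal N_L(v)]\le C\varepsilon\Gamma\sqrt N$. By the inequalities of Chebyshev and Markov, for large $d$, the following event has probability at least $1/3$:

$$\|v\|_1\ge(1-C\varepsilon)\Gamma\|v\|_2>0,\qquad \mathcal N_L(v)\le C\varepsilon\|v\|_1. \tag{2.9}$$

Now let $u$ be any input of length $n$. Each functional $v\mapsto(u*v)_k$ is bounded by the right-hand side of (2.8), which is a sum of two seminorms. By the Hahn–Banach theorem, it splits into two functionals, one bounded by each seminorm. Thus there are $z_k\in W$ with

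$$\|z_k\|_2\le(1+C\varepsilon)\Gamma,\qquad |(u*v)_k-\langle z_k,v\rangle|\le2C_0\,\mathcal N_L(v)\quad(v\in W).$$

The usual bound on the measure of spherical caps is

$$\Pr\big(|\langle z_k,v\rangle|>\beta\|z_k\|_2\|v\|_2\big)\le(1-\beta^2)^{(N-1)/2}=e^{-(N-1)g(\beta)}. \tag{2.10}$$

Suppose that $n+L<\frac13e^{(N-1)g(\beta)}$. Then some $v$ satisfies (2.9) and avoids the events in (2.10) for all $k\le n+L$. For these $k$, we get $|(u*v)_k|\le(\beta+C\varepsilon)\|v\|_1$. The later outputs are at most $e^{-cd}\|v\|_1$, by (2.7). If $\varepsilon$ is small enough that $\beta+C\varepsilon<1/K$, then $u$ is not $K$-norming on $V(\Lambda)$.

By Theorem 2.1(a), whenever $e^{-1/T}>\rho$ and $d$ is large,

$$n^{\rm fb}(d,T,K)\ge\tfrac13e^{(N-1)g(\beta)}-L .$$

Since $L=O(d)$, the lower limit in the theorem is at least $2(1-\varepsilon)g(\beta)$. This exceeds $\gamma$ if $\beta$ is close to $1/K$ and $\varepsilon$ is small. □

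For part (b), we need a single input that works for all pole locations. The next lemma cuts the response into short time blocks. The dimensions of the blocks add up to little more than $D$, although the response may last much longer than $D$ steps.

**Lemma 2.4.** *Fix $0<\varepsilon\le1$, and let $1\le T=o(D/\ln^4D)$. For large $D$, there are an integer $L=O(DT)$ and a family of $e^{o(D)}$ spaces of real sequences supported in $\{0,\dots,L-1\}$, with the following properties.*

(a) *Each space $Y$ has dimension at most $(1+6\varepsilon)D$. It is a direct sum of spaces $Y_b$ with disjoint supports, whose dimensions are uniformly $o(D)$.*

(b) *Let $\Lambda$ be any pole list of size $D$ with $|\lambda_j|\le e^{-1/T}$. There is a $Y$ in the family such that each $v\in V(\Lambda)$ is within $\ell_1$ distance $\varepsilon\|v\|_1$ of $Y$.*

**Proof.** Let $v\in V(\Lambda)$ with $\|v\|_1=1$. Put $\kappa=\ln^2D$ and $\sigma=\kappa T$, and define

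$$G(a,\theta)=\sum_tv_te^{it\theta}e^{-(t-a)^2/2\sigma^2}.$$

We first show that, uniformly in $\Lambda$ and $v$,

$$|G(a,\theta)|=O(e^{-\varepsilon\kappa/3})\quad\text{whenever }a\ge(1+\varepsilon)\psi(\theta)+\varepsilon D. \tag{2.11}$$

Let $s=\kappa/a$. Then $s\sigma\le\kappa^2T/(\varepsilon D)\to0$, and also $sT\to0$. If $\zeta$ is standard normal, completing the square gives

$$e^{-x^2/2\sigma^2}=e^{sx+s^2\sigma^2/2}\,E\big[e^{i\zeta(x+s\sigma^2)/\sigma}\big].$$

Taking $x=t-a$ and summing, we obtain

$$|G(a,\theta)|\le e^{-\kappa+s^2\sigma^2/2}\,E\big|\hat v(e^{s+i(\theta+\zeta/\sigma)})\big|.$$

For large $D$, we have $(1+C_1sT)s\psi(\theta)\le(1-\varepsilon/3)\kappa$. By parts (a) and (b) of Lemma 2.2, the last expectation is at most

$$E\exp\big((1-\varepsilon/3)\kappa(1+2|\zeta|/\kappa)^2\big)\le e^{(1-\varepsilon/3)\kappa}\,E\exp\big(4|\zeta|+4\zeta^2/\kappa\big).$$

The expectation on the right is bounded for $\kappa\ge16$. This proves (2.11).

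Now set

$$M=\lceil\sigma\sqrt\kappa\rceil,\qquad \ell=\lceil2M/\varepsilon\rceil,\qquad P=\ell+2M .$$

Thus $P\le(1+\varepsilon)\ell$ and $P=O(T\ln^3D)$. Let $L$ be the least multiple of $\ell$ that is at least $8DT$. By parts (a) and (c) of Lemma 2.2, $\sum_{t\ge L}|v_t|=o(1)$.

For $0\le b<L/\ell$, block $b$ consists of the times $b\ell\le t<(b+1)\ell$. For $j$ modulo $P$, let $\theta_j=2\pi j/P$ and

$$k_j=\big\lceil\big((1+\varepsilon)\psi(\theta_j)+\varepsilon D+M\big)/\ell\big\rceil .$$

Let $Y_b$ consist of the real sequences that are supported on block $b$ and agree there with a combination of the exponentials $e^{-it\theta_j}$ for which $k_j>b$. Put $Y=\bigoplus_bY_b$.

The space $Y$ is determined by $P$ integers $k_j$, each bounded by a fixed polynomial in $D$. The number of possible spaces is therefore $e^{O(P\ln D)}=e^{o(D)}$. Also, $\dim Y_b\le P=o(D)$. The Fourier series of the Poisson kernel gives

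$$\frac1P\sum_j\psi(\theta_j)\le D\,\frac{1+e^{-P/T}}{1-e^{-P/T}}=(1+o(1))D .$$

Consequently,

$$\dim Y\le\sum_jk_j\le(1+\varepsilon)(1+2\varepsilon)D+o(D)\le(1+6\varepsilon)D,$$

which proves (a).

To prove (b), fix a block $b$ and define

$$\chi(t)=\frac1{\sigma\sqrt{2\pi}}\int_{b\ell-M}^{(b+1)\ell+M}e^{-(t-a)^2/2\sigma^2}\,da,\qquad c_j=\sum_t\chi(t)v_te^{it\theta_j}.$$

For $t$ in the block, $\chi(t)=1-O(e^{-\kappa/2})$, while $0\le\chi(t+mP)\le e^{-\kappa/2}$ for every integer $m\ne0$. Discrete Fourier inversion therefore gives

$$\frac1P\sum_jc_je^{-it\theta_j}=\sum_m\chi(t+mP)v_{t+mP}=v_t+O(e^{-\kappa/2}).$$

If $k_j\le b$, then (2.11) applies throughout the interval of integration, so $c_j=O(Pe^{-\varepsilon\kappa/3})$. Delete these terms. The remaining sum is real, because $k_{-j}=k_j$ and $c_{-j}=\bar c_j$. It thus defines an element of $Y_b$.

Doing this on every block approximates $v$ with total $\ell_1$ error $O(LPe^{-\varepsilon\kappa/3})+o(1)$. This tends to zero, because $LP$ is polynomial in $D$ and $\kappa=\ln^2D$. □

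**Proof of Theorem 2.2(b).** Increasing $T$ enlarges the model set, so we may assume that $T\ge1$. Fix $1/K<\alpha<\beta<1$, and choose $\varepsilon>0$ with $\alpha(1-\varepsilon)-\varepsilon\ge1/K$. Apply Lemma 2.4 with $D=2d$. Apply Lemma 2.1 to each of the resulting spaces $Y$, with the $\ell_1$ norm and $N=\lceil(1+6\varepsilon)D\rceil$.

By the Hahn–Banach theorem, each functional obtained is represented by a word $w\in[-1,1]^L$. Let $u$ be the concatenation of all these words, each written in reverse order. Its length is at most $Le^{o(d)}e^{Ng(\beta)}$.

Let $v$ be the difference of two elements of $\mathcal M_{d,T}$. Choose $v'$ in one of the spaces $Y$ with $\|v-v'\|_1\le\varepsilon\|v\|_1$. At the end of the word $w$, the value of $u*v'$ is $\langle w,v'\rangle$. Hence

$$\|u*v\|_\infty\ge\alpha\|v'\|_1-\varepsilon\|v\|_1\ge\|v\|_1/K,$$

and $u$ is $K$-accurate. It follows that

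$$\limsup_{d\to\infty}\frac1d\ln n^*(d,T,K)\le2(1+6\varepsilon)g(\beta).$$

Letting $\varepsilon\to0$ and then $\alpha,\beta\to1/K$ completes the proof. □

**Remark 2.1.** Theorem 2.1(b) is also best possible. If $T\to0$, then $\max\psi\le(1+o(1))2d$. By Lemma 2.2(c), differences of plants are uniformly approximated, in relative $\ell_1$ error, by FIR systems of length $\lceil(1+\varepsilon)2d\rceil$, for any fixed $\varepsilon>0$. The inputs of [5] then attain the exponent $2f(1/K)$.

**Remark 2.2.** The proof of Theorem 2.1(a) uses plants of large gain, but the open-loop part of (2.2) does not need them. In the proof of Theorem 2.2(a), take $r$ even and divide the arcs into two groups of equal measure. Give each group $2\lfloor d/2\rfloor$ simple poles, and construct spaces $W'$ and $W''$ as $W$ was constructed. These spaces are nearly orthogonal, and their sum satisfies (2.7). The resulting $v=v'+v''$ satisfies (2.9), so $\|v'\|_1,\|v''\|_1\le C\|v\|_1$. After scaling, $v'$ and $-v''$ are plants of gain at most $CK\delta$ that are consistent with the same data and more than $2K\delta$ apart.

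**Remark 2.3.** Lemma 2.1 applies directly to single-output FIR systems of length $N$ with $q$ inputs, where the input vector is confined to any symmetric convex body $U\subset\mathbb R^q$. The induced norm is $\sum_t\max_{x\in U}h_t\cdot x$. Hence $(1-K^{-2})^{-qN/2+o(N)}$ samples suffice, whatever the shape of $U$.

## 3. Conclusions

We have determined the exponential rate of the sample complexity of worst-case $\ell_1$ identification for rational systems of large order and small stability margin. The minimal experiment length is $(1-K^{-2})^{-d+o(d)}$, and feedback does not improve this rate. For every fixed margin, the rate lies between $2f(1/K)$ and $2g(1/K)$, and these values are attained in the limits of very fast and very slow poles. The matching bounds also show that the function $g$ in Theorem 2.3 is optimal.

We have not found the exact rate at a fixed intermediate margin, and the upper bound does not cover time constants of order $d/\ln^4d$ or larger. As in the FIR case, the inputs come from a probabilistic argument.

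## References

[1] Y. Bai, X. Wu and A. Özgür, Information constrained optimal transport: From Talagrand, to Marton, to Cover, *IEEE Trans. Inform. Theory* **69** (2023) 2059–2073.

[2] A. Barvinok, Thrifty approximations of convex bodies by polytopes, *Int. Math. Res. Not.* (2014) 4341–4356.

[3] L.H.Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, Berlin, 2011).

[4] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems* (Academic Press, New York, 1981).

[5] M.A. Dahleh, T.V. Theodosopoulos and J.N. Tsitsiklis, The sample complexity of worst-case identification of FIR linear systems, *Systems Control Lett.* **20** (1993) 157–166.

[6] A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* **68** (2022) 7423–7426.

[7] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* **23** (2013) 532–569.

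[8] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields* **176** (2020) 737–755.

[9] K.J. Harrison, J.R. Partington and J.A. Ward, Complexity of identification of linear systems with rational transfer functions, *Math. Control Signals Systems* **11** (1998) 265–288.

[10] H.J. Landau and H.O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty III, *Bell System Tech. J.* **41** (1962) 1295–1336.

[11] P.M. Mäkilä, Robust identification and Galois sequences, *Internat. J. Control* **54** (1991) 1189–1200.

[12] B. Ninness and F. Gustafsson, A unifying construction of orthonormal bases for system identification, *IEEE Trans. Automat. Control* **42** (1997) 515–521.

[13] K. Poolla and A. Tikku, On the time complexity of worst-case system identification, *IEEE Trans. Automat. Control* **39** (1994) 944–950.

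[14] A. Shakouri, H.J. van Waarde and M.K. Camlibel, Experiment design for set-membership identification: From prior knowledge to universal inputs, arXiv:2607.00844 (2026).

[15] D.N.C. Tse, M.A. Dahleh and J.N. Tsitsiklis, Optimal asymptotic identification under bounded disturbances, *IEEE Trans. Automat. Control* **38** (1993) 1176–1190.

[16] S. Tu, R. Boczar, A. Packard and B. Recht, Non-asymptotic analysis of robust control from coarse-grained identification, arXiv:1707.04791 (2017).

[17] J.L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain* (American Mathematical Society, 1935).

[18] J. Zou, J. Chen, A. Özgür and J. Wang, A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception, arXiv:2610.25041 (2026).
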